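# Efficient Neyman–Pearson Learning With a Samplable Null Is Equivalent to Certification

Claude

*Autonomous unpublished manuscript*

***Abstract*—In Neyman–Pearson (NP) learning one seeks a test of size at most $\alpha$ whose miss probability is nearly as small as that of the best classifier in a class $\mathcal H$. This paper asks how many examples from the alternative are needed when running time is limited. We assume that the null can be sampled freely, place no restriction on the alternative, and allow randomized tests outside $\mathcal H$. The answer is given by a problem involving only the null: given $m$ null points, certify that no member of $\mathcal H$ flags much more than $\alpha m$ of them. We convert any such certifier with success probability $p=e^{-o(m)}$ into an NP learner. At fixed level and accuracy, the learner uses $O(m)$ examples from the alternative, and its overhead is polynomial in $m$ and $1/p$. A converse also holds. Thus, for running times subexponential in the sample size, learning and certification have the same tradeoff between time and data, up to polynomial changes in time and accuracy-dependent constant factors in data. The construction also amplifies errorless certifiers, such as strong refutation algorithms for random 3-SAT. An inverse polynomial success probability becomes exponentially close to one, at the cost of a constant factor in sample size and an arbitrarily small constant in the certified fraction.**

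***Index Terms*—Certification, computational learning theory, isotonic regression, Neyman–Pearson (NP) classification, sample complexity.**

## I. Introduction

The NP approach to classification constrains the false alarm probability and minimizes the miss probability. Cannon *et al.* [1] and Scott and Nowak [2] showed how to do this from training data by constrained empirical risk minimization (NP-ERM). The last goal in the problem statement of [2] is a rule that can be implemented efficiently. It is met there for histograms and dyadic decision trees. For many other classes the minimization is intractable, and statistical bounds do not tell us how much data an efficient rule needs.

In this paper we characterize that amount, for every class, when the null can be sampled freely. At fixed level and accuracy, the number of examples needed from the alternative equals, up to constant factors, the number of null points on which one can efficiently certify that the class does not overfit. The proof is constructive and uses the certifier as a black box.

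### A. Motivation

The two kinds of training data often have very different costs. In the machine monitoring example of [2], normal operation can be recorded indefinitely, whereas each example of a fault may require breaking a machine. The null is also the better understood hypothesis. It is therefore natural to charge null draws only to the running time, to count examples from the alternative separately, and to require a guarantee for every alternative.

Suppose that every member of $\mathcal H$ has size at most $\alpha$. On a large enough null sample we may expect that no member flags much more than a fraction $\alpha$ of the points. Verifying this for the sample at hand is a *certification* problem, of which refuting a random Boolean formula is the best known instance. Efficient certification often appears to need far more points than are needed for the statement to be true.

A certifier seems much weaker than a learner. It returns a single bit, it need not find any classifier, and it may reject every sample that looks unusual. We show that it nevertheless yields a learner for arbitrary alternatives, with essentially no loss in sample size.

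### B. Previous Work

The bounds of [1], [2] rest on uniform convergence under both hypotheses. Kalan and Kpotufe [3] classify the distribution-free rates of proper learners over Vapnik–Chervonenkis (VC) classes, without computational constraints. Rigollet and Tong [4] obtain tractable rules with guarantees for a convex surrogate of the miss probability. The case $\alpha=0$ is studied as reliable learning [5].

Daniely, Linial, and Shalev-Shwartz [6] showed that improper learners yield refutation algorithms. Our Theorem 2 adapts their idea. Reductions in the other direction were found for standard classification by Vadhan [7] and by Kothari and Livni [8]. They extract a weak learner by a hybrid argument and then boost it, which costs a polynomial factor in sample size. In [8], a refuter on $m$ points gives a learner on $O(m^3/\epsilon^2)$ examples.

The refuters of [8] need only be sound on independent and identically distributed (i.i.d.) samples, whereas certifiers are sound on every input. Our theorem therefore does not contain theirs. Example 1 shows that the weaker soundness cannot give a linear bound in the NP setting.

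Certification also underlies testable learning [9]. Klivans *et al.* [10] filter arbitrary contamination for classes with low-degree sandwiching polynomials. A hybrid argument and boosting are used in [11] to turn learners that reject whole samples into learners that reject individual points.

Our reduction uses no boosting, and it has three ingredients with precedents.

- Steering a sequence by estimated conditional acceptance probabilities is used in computational concentration of measure [12].
- Our steering weights come from isotonic regression [13], whose relation to the convex hull of a receiver operating characteristic (ROC) is known [14].
- Our generalization bound is related to stable sample compression [15].

The new point is that isotonic weights simultaneously preserve acceptance, expose a powerful test, and prevent overfitting.

### C. Notation

Let $P_0$ and $P_1$ be the null and alternative distributions on a measurable space $\mathcal X$. A *test* is a measurable function $g:\mathcal X\to[0,1]$, giving the probability of an alarm. A *classifier* is a test with values in $\{0,1\}$. Writing $Pg=\int g\,dP$, the false alarm and miss probabilities are

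$$R_0(g)=P_0g,\qquad R_1(g)=1-P_1g.$$

Let $\mathcal H$ be a nonempty class of classifiers. Typically it consists of the members of a larger class that have size at most $\alpha$, but we do not assume this. For $z\in\mathcal X^m$ put $|z|_h=\sum_{i=1}^m h(z_i)$.

A *learner* receives i.i.d. training examples $X_1,\dots,X_n$ from $P_1$ and returns a description of a test $\widehat g$. We write $\widehat R_1(g)=1-\frac1n\sum_i g(X_i)$.

All algorithms are measurable, may be randomized, and may request independent draws from $P_0$. We count one operation for such a draw, for an arithmetic step, or for a random choice with given rational probabilities. The running time of a learner includes the time to evaluate $\widehat g$ at a point. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

*Definition 1:* Let $C$ be an algorithm that accepts $z\in\mathcal X^m$ with probability $a(z)$. Let $k\ge0$ and $0<p\le1$. We call $C$ an *$(m,k,p)$-certifier* for $(\mathcal H,P_0)$ if it has the following two properties.

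1) *Completeness:* $\mathbb E\,a(W)\ge p$ when $W\sim P_0^m$.
2) *Soundness:* $a(z)\le p/2$ whenever $|z|_h>k$ for some $h\in\mathcal H$.

The certifier is *errorless* if $a(z)=0$ for all such $z$. Any null draws made by $C$ itself are regarded as part of its random coins.

### D. Problem Statement

We establish the following properties. Precise statements appear in the sections indicated.

**False alarm constraint:** The learner built from $C$ satisfies $R_0(\widehat g)\le\alpha$ with high probability, even if $C$ is not a valid certifier (Section II).

**Power:** If $C$ is an $(m,(\alpha+\gamma)m,p)$-certifier with $\gamma\ge0$, then for every $P_1$ the excess miss probability is at most $\gamma/\alpha+O(m/n)$ plus confidence terms (Section II).

**Converse:** A learner with $n$ examples and excess miss probability $\epsilon$ against every alternative gives a certifier with $m=O(n/\epsilon+1/\epsilon^2)$ and $\gamma=O(\epsilon)$ (Section III).

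**Amplification:** If $\log(1/p)=o(m)$, an errorless certifier can be made to fail with probability $e^{-\Omega(m)}$ on $O(m)$ points, with an arbitrarily small constant increase in the certified fraction (Section IV).

## II. Neyman–Pearson Learning From a Certifier

The learner tries to assemble, out of its training examples, a sequence that $C$ accepts. If it could do so while frequently using examples flagged by some $h\in\mathcal H$, it would contradict soundness. At some step it must therefore be forced to give those examples little weight. The score that forces it to do so yields a test nearly as powerful as $h$.

### A. The Steering Procedure

Fix positive integers $r$ and $N$, and let $\Gamma=\{0,1/r,\dots,1\}$. A *run* constructs $Z=(Z_1,\dots,Z_m)$ one entry at a time. Step $t$ has three parts.

1) **Score.** Draw $r$ independent completions, each consisting of $m-t$ null points and coins for $C$. For $x\in\mathcal X$, let $\psi_t(x)$ be the fraction of completions for which $C$ accepts $Z_1,\dots,Z_{t-1},x$ followed by the completion. The *threshold tests* of the step are
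$$\phi_{t,v}(x)=\mathbb I_{\{\psi_t(x)\le v\}},\qquad v\in\Gamma.$$

2) **Weigh.** Draw $N$ fresh null points $V_1,\dots,V_N$, called reference points. Within this step write $\widehat R_0(g)=\frac1N\sum_jg(V_j)$. The *candidates* are the training examples, each of mass $1$, and the reference points, each of mass $1/N$. Candidates are distinguished by their indices even if their values coincide.

   Let $A[u,v]$ be the mass of the reference points with score in $[u,v]$, and let $B[u,v]$ be the mass of all candidates with score in $[u,v]$. A candidate with score $s$ receives the weight
$$w(s)=\max_{u\in\Gamma,\,u\le s}\ \min_{v\in\Gamma,\,v\ge s}\ \frac{A[u,v]}{B[u,v]}.\tag{1}$$

3) **Select.** Choose a candidate with probability equal to its mass times its weight, and let $Z_t$ be its value. Denote this distribution on candidates by $Q_t$.

A selected training example remains a candidate in later steps. For $J\subset[n]$, we write $Q_t(J)$ for the probability of selecting a training example with index in $J$.

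### B. Properties of a Run

*Lemma 1:* At each step, and for any number $n\ge0$ of training examples, the following hold.

a) $Q_t$ is a probability distribution.

b) The mean of $\psi_t$ under $Q_t$ is at least $\frac1N\sum_j\psi_t(V_j)$.

c) For every $J\subset[n]$ there is a convex combination $g$ of the zero test and the threshold tests of the step such that
$$\widehat R_0(g)\le Q_t(J),\qquad \sum_{i=1}^n g(X_i)\ge|J|-1.$$

d) If $\psi_t$ and the reference points are held fixed, deleting training examples does not decrease the probability of any remaining candidate.

*Proof:* Let $s_1<\dots<s_b$ be the distinct scores of the candidates. Put $A_j=A[0,s_j]$, $B_j=B[0,s_j]$, and $A_0=B_0=0$. The $B_j$ increase strictly, and $(B_b,A_b)=(n+1,1)$.

Let $G$ be the greatest convex minorant of the points $(B_j,A_j)$. By the max–min formula of isotonic regression [13, Ch. 1], the slope of $G$ on $[B_{j-1},B_j]$ is

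$$\max_{1\le i\le j}\ \min_{j\le l\le b}\frac{A_l-A_{i-1}}{B_l-B_{i-1}}=w(s_j).$$

The candidates with score at most $s_j$ therefore receive total probability $G(B_j)\le A_j$, with equality for $j=b$. This proves a). It also shows that the score is stochastically larger under $Q_t$ than among the reference points, which proves b).

The quantity $Q_t(J)$ is the integral of $G'$ over a subset of $[0,n+1]$ of length $|J|$. Since $G'$ is nondecreasing, $Q_t(J)\ge G(|J|)$. The point $(|J|,G(|J|))$ is a convex combination of two of the points $(B_j,A_j)$. Let $g$ be the same combination of the corresponding tests $\phi_{t,s_j}$, using the zero test for $j=0$. Then

$$\widehat R_0(g)=G(|J|),\qquad \sum_ig(X_i)+\widehat R_0(g)=|J|,$$

and c) follows.

Finally, deleting training examples leaves the numerators in (1) unchanged and does not increase the denominators. For a remaining candidate the denominators stay positive. This proves d). □

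The next lemma says that $C$ accepts the steered sequence almost as often as it accepts a null sample, whatever the training examples are.

*Lemma 2:* Suppose that $C$ satisfies the completeness condition and that $r\ge8m^2p^{-2}\log(n+N)$. Then for every fixed training sample, $\mathbb E\,a(Z)\ge3p/4$.

*Proof:* Let $a_t(z_1,\dots,z_t)=\mathbb E\,a(z_1,\dots,z_t,W_{t+1},\dots,W_m)$, where the $W_i$ are i.i.d. from $P_0$. Condition on the first $t-1$ steps and put $f(x)=a_t(Z_1,\dots,Z_{t-1},x)$.

Given the reference points, the score of each candidate $x$ is an average of $r$ independent Bernoulli variables with mean $f(x)$. The maximal inequality for sub-Gaussian variables gives

$$\mathbb E\max_{\text{candidates }x}\big(\psi_t(x)-f(x)\big)\le\sqrt{\frac{\log(n+N)}{2r}}\le\frac p{4m}.$$

By Lemma 1b) and the independence of the reference points from the completions,

$$\mathbb E\,\psi_t(Z_t)\ge\mathbb E\,\psi_t(V_1)=P_0f=a_{t-1}(Z_1,\dots,Z_{t-1}).$$

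Hence $\mathbb E f(Z_t)\ge a_{t-1}(Z_1,\dots,Z_{t-1})-p/(4m)$. Take expectations, sum over $t$, and use $a_0\ge p$. □

Every training example influences the weights at every step, so the threshold tests might be expected to overfit. The monotonicity in Lemma 1d) prevents this.

*Lemma 3:* Let the training examples be i.i.d. from $P_1$. For every fixed $t\le m$, $v\in\Gamma$, and $\tau>0$,

$$\mathbb P\Big(R_1(\phi_{t,v})>\widehat R_1(\phi_{t,v})+\frac{2m}n+\tau\Big)\le e^{-n\tau^2/4}.$$

The proof is given in Appendix I. A union bound over the possible selections would give a term of order $\sqrt{m\log(n+N)/n}$ in place of $2m/n$.

### C. The Learning Rule and Its Performance

Given $\alpha,\delta\in(0,1)$, $p\in(0,1]$, and $m,n\ge1$, set

$$N=\Big\lceil\frac n{\alpha^2}\Big\rceil,\qquad r=\Big\lceil\frac{8m^2\log(n+N)}{p^2}\Big\rceil,\qquad K=\Big\lceil\frac8p\log\frac4\delta\Big\rceil,$$

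$$L=\log\frac{4Km(r+1)}\delta,\qquad \eta=\sqrt{\frac L{2n}}.$$

Perform $K$ runs on the same training sample, with independent randomness. For each step of each run, solve the linear program

$$\min_g\ \widehat R_1(g)\quad\text{s.t.}\quad\widehat R_0(g)\le\alpha(1-\eta)\tag{2}$$

over convex combinations $g$ of the zero test and the threshold tests of that step. Let $\widehat g$ be the solution with the smallest value of $\widehat R_1$. If $\eta\ge1$, set $\widehat g=0$ instead. We call this rule NP-CERT.

Training makes at most $Kmr(n+N)$ calls to $C$, and evaluating $\widehat g$ makes $r$ calls. The number of null draws and of other operations is polynomial in $m$, $n$, $1/p$, $1/\alpha$, and $\log(1/\delta)$.

*Theorem 1:* For any algorithm $C$ and any $P_0,P_1$, NP-CERT satisfies $\mathbb P(R_0(\widehat g)>\alpha)\le\delta/4$.

Suppose in addition that $C$ is an $(m,k,p)$-certifier for $(\mathcal H,P_0)$, and put

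$$\ell=\log\frac8p,\qquad \mu=\frac{k+\sqrt{2k\ell}+2\ell}m.$$

Then for every $P_1$, with probability at least $1-\delta$, both $R_0(\widehat g)\le\alpha$ and

$$R_1(\widehat g)\le\inf_{h\in\mathcal H}R_1(h)+\Big(1-\frac\alpha\mu\Big)_++\frac{2m+1}n+4\sqrt{\frac Ln}.\tag{3}$$

The proof is given in Appendix II. The number $\mu$ is the certified fraction $k/m$ plus a correction that vanishes when $k\le m$ and $\log(1/p)=o(m)$. A small success probability is thus paid for mainly in time, and only logarithmically in data.

*Remark 1:* NP-CERT makes no use of $\mathcal H$ or $k$. If $C$ is an $(m,k_j,p)$-certifier for each class $\mathcal H^j$ in a hierarchy, then (3) holds with the infimum over $j$ of its right-hand sides. This is an oracle inequality of the kind sought in [2], and it requires no penalty to be specified.

## III. Equivalence of Learning and Certification

### A. Certifiers From Learners

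*Theorem 2:* Suppose that a learner uses $n$ training examples and that for every finitely supported $P_1$, with probability at least $1-\delta$,

$$R_0(\widehat g)\le\alpha\quad\text{and}\quad R_1(\widehat g)\le\inf_{h\in\mathcal H}R_1(h)+\epsilon.\tag{4}$$

Then for all $m\ge1$ and $\tau>0$ there is an algorithm, making one call to the learner and $m$ evaluations of its output, with the following properties.

1) It accepts $W\sim P_0^m$ with probability at least $1-\delta-e^{-2m\tau^2}$.
2) It accepts $z$ with probability at most $\delta$ whenever $|z|_h>(\alpha+\epsilon+\tau)m+n$ for some $h\in\mathcal H$.

*Proof:* On input $z$, draw $n$ indices uniformly from $[m]$ with replacement, and train on the corresponding entries. Accept if and only if $\sum_i\widehat g(z_i)\le(\alpha+\tau)m+n$.

For each fixed $z$, the training examples are i.i.d. from the empirical distribution of $z$. With probability at least $1-\delta$ we therefore have $R_0(\widehat g)\le\alpha$ and $\sum_i\widehat g(z_i)\ge|z|_h-\epsilon m$ for all $h\in\mathcal H$. This proves 2).

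For 1), condition on the chosen indices, the entries at those indices, and the learner's own randomness. This fixes $\widehat g$, and the other entries remain i.i.d. from $P_0$. The chosen entries contribute at most $n$ to the sum. If $R_0(\widehat g)\le\alpha$, Hoeffding's inequality shows that the others contribute more than $(\alpha+\tau)m$ with probability at most $e^{-2m\tau^2}$. □

### B. Time and Sample Size

Consider a sequence of problems $(\mathcal X_d,\mathcal H_d,P_{0,d})$ and a fixed $\alpha\in(0,1)$. Let $T=T(d)\ge2$ and $M=M(d)$ satisfy

$$M\le T^{O(1)},\qquad\log T=o(M).\tag{5}$$

Call an algorithm *efficient* if it runs in time $T^{O(1)}$. The choice $T=d$ gives polynomial time. The statements below concern all sufficiently large $d$, implied constants may depend on $\alpha$ and $\epsilon$, and algorithms are given their numerical parameters.

*Theorem 3:* Under (5), the following are equivalent.

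a) For every $\epsilon>0$ there is an efficient learner with $O(M)$ training examples that satisfies (4) for every $P_1$ with probability at least $3/4$.

b) For every $\epsilon>0$ there is an efficient $(m,(\alpha+\epsilon)m,p)$-certifier with $m\asymp M$ and $p\ge T^{-O(1)}$.

c) Statement a) holds with probability $1-e^{-\Omega(M)}$ in place of $3/4$.

*Proof:* By (5), $M\to\infty$, so c) implies a).

Assume a), and apply Theorem 2 with $\delta=1/4$, $\tau=\epsilon$, and $m=\lceil(n+M)/\epsilon\rceil$. For large $d$ this gives an efficient $(m,(\alpha+3\epsilon)m,1/2)$-certifier. Since $\epsilon$ is arbitrary, b) follows.

Assume b), and apply Theorem 1 with $n=\lceil m/\epsilon\rceil$ and $\delta=e^{-\epsilon^2n}$. The numbers $N$, $r$, and $K$ are $T^{O(1)}$, so the learner is efficient. By (5), $\ell=o(m)$ and $L=\epsilon^2n+o(n)$. For large $d$ we thus have $\mu\le\alpha+2\epsilon$ and $L\le2\epsilon^2n$. The excess miss probability in (3) is then at most $(2/\alpha+9)\epsilon$, which proves c). □

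*Example 1:* Let $P_0$ be uniform on $[0,1]$, and let $\mathcal H$ consist of the indicators of sets with at most $k\ge2$ points. Checking that the entries of $z$ are distinct is an errorless $(m,k,1)$-certifier. With $m=\lceil5k/\alpha\rceil$ we have $\mu\le\alpha$.

For $n\ge k$, form $P_1$ by drawing $k$ independent uniform points, giving $k-1$ of them mass $1/(4n)$ each, and giving the rest of the mass to the last. Then $\inf_hR_1(h)=0$. Each light point is absent from the training sample with probability at least $3/4$. Given its absence, it is uniform and independent of $\widehat g$. Hence any learner that always has $\mathbb P(R_0(\widehat g)>\alpha)\le1/4$ has average miss probability at least

$$\frac{(1-\alpha)(k-1)}{8n}.$$

An excess of order $m/n$ is therefore unavoidable for fixed $\alpha$.

The example also shows why soundness is required on every input. If $P_1h\ge\alpha$ for some $h\in\mathcal H$, then $O(\sqrt k/\alpha)$ draws from $P_1$ are likely to contain a repetition, while draws from $P_0$ almost surely do not. A procedure that is sound only on i.i.d. samples thus needs $O(\sqrt k)$ points, although learning needs $\Omega(k)$.

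## IV. Amplification of Errorless Certifiers

Composing Theorems 1 and 2 raises the success probability of a certifier, but allows a small probability of a false certificate. Applying the steering procedure directly avoids that error.

*Theorem 4:* Let $C$ be an errorless $(m,k,p)$-certifier for $(\mathcal H,P_0)$. Let $0<\epsilon<1$, and suppose that

$$m\ge\frac5{\epsilon^2}\log\frac{12}{p\epsilon},\qquad n\ge\frac{16m}\epsilon.$$

Then there is an algorithm on $\mathcal X^n$, using $(n/p)^{O(1)}$ operations and calls to $C$, with the following properties.

1) It never accepts an input $x$ with $|x|_h>(k/m+\epsilon)n$ for some $h\in\mathcal H$.
2) It accepts a sample from $P_0^n$ with probability at least $1-(n/p)^{O(1)}e^{-\epsilon^2n/1024}$.

The implied constants are absolute. The proof is given in Appendix III.

Running $C$ on polynomially many random subsamples would not achieve this. For instance, $C$ might reject whenever some sample mean is off by more than $10/\sqrt m$. An input whose mean is off by $m^{-1/4}$ has probability $e^{-\Theta(\sqrt m)}$ when $n\asymp m$, and all but a superpolynomially small fraction of its subsamples are rejected. Steering corrects such biases without knowing which statistics $C$ examines.

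## V. Sample Sizes for Boolean Constraints

We illustrate the results on a class for which certification has been studied extensively. Fix $q\ge3$ and a nonconstant predicate $\Pi:\{0,1\}^q\to\{0,1\}$, and let $\alpha$ be the fraction of inputs that satisfy it. Let $\mathcal X_d$ be the set of $q$-tuples of literals on $d$ variables, with $P_0$ uniform. For $\sigma\in\{0,1\}^d$, let $h_\sigma(x)$ be $\Pi$ applied to the values of the literals of $x$ under $\sigma$.

Every $h_\sigma$ has size $\alpha$. There are at most $2^d$ of them, so exhaustive search learns from $O(d/\epsilon^2)$ examples. A certifier for this class is a strong refutation algorithm for random instances of the constraint satisfaction problem defined by $\Pi$.

Allen, O'Donnell, and Witmer [16] give a polynomial-time algorithm that, with high probability, certifies a value of at most $\alpha+o(1)$ for random instances with $d^{q/2}(\log d)^{O(1)}$ constraints. Their model includes each constraint independently. It is obtained from ours by taking a prefix of Poisson length and deleting repetitions, which discards $o(m)$ constraints with high probability.

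By Theorem 3, $d^{q/2}(\log d)^{O(1)}$ examples suffice for polynomial-time NP learning at any fixed accuracy, against every alternative. Moreover, the smallest achievable exponent of $d$ is the same for NP learning as for randomized strong refutation, whatever that exponent may be.

Theorem 4 has a consequence that does not mention learning. The *value* of a formula is the largest fraction of its clauses that can be satisfied simultaneously.

*Corollary 1:* Fix $\Delta>0$ and $\lambda,\epsilon\in(0,1)$, and let $m=\lceil\Delta d\rceil$. Suppose that a randomized polynomial-time algorithm never accepts a 3-SAT formula with $d$ variables, $m$ clauses, and value above $\lambda$, and accepts a random such formula with probability $d^{-O(1)}$. Then some randomized polynomial-time algorithm for $\lceil16m/\epsilon\rceil$ clauses never accepts a formula of value above $\lambda+\epsilon$, and accepts a random formula with probability $1-e^{-\Omega(d)}$. Here a random formula has i.i.d. uniform clauses, with no condition on its value.

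*Proof:* Apply Theorem 4 with $\Pi$ the disjunction of three bits. □

Feige's hypothesis [17], in its form for nearly satisfiable formulas, asserts that such refutation cannot succeed on most formulas of any constant density. For randomized errorless algorithms, and quantified over all $\lambda<1$ and all $\Delta$, the hypothesis is therefore unchanged if "most" is replaced by either "an inverse polynomial fraction" or "all but an exponentially small fraction." Equivalences in this spirit were obtained for planted clique in [18], using the structure of that problem. Theorem 4 uses no structure of $\mathcal H$.

## VI. Conclusion

When the null can be sampled freely and randomized tests are allowed, efficient NP learning against arbitrary alternatives is equivalent to efficient certification under the null. Under (5), the equivalence preserves sample size up to factors depending only on the level and accuracy. Each certification algorithm thus gives a learning rule, and each lower bound for certification applies to all learning rules.

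Two questions remain open. First, NP-CERT uses polynomially many null draws, and we do not know whether $O(m)$ would suffice. Second, each direction of the reduction can lose a factor of order $1/\epsilon$ in sample size. Our results therefore do not determine the optimal rate of convergence as $\epsilon\to0$.

## Appendix I: Proof of Lemma 3

Draw in advance all the reference points and completions of the run, and condition on them. They are independent of the training sample. A *path* $\omega$ is a sequence of $m$ candidate indices, one for each step. Let $U(\omega)\subset[n]$ be the set of training indices that occur in it, so that $|U(\omega)|\le m$.

For $I\subset[n]$ and $U(\omega)\subset I$, let $\pi_I(\omega)$ be the probability of $\omega$ when the run uses only the examples $(X_i)_{i\in I}$, with the same reference points and completions. This is a function of $(X_i)_{i\in I}$, and by Lemma 1a),

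$$\sum_{\omega:\,U(\omega)\subset I}\pi_I(\omega)=1.$$

Along a given path, the score functions depend on the training sample only through $(X_i)_{i\in U(\omega)}$. Applying Lemma 1d) at each step and multiplying gives

$$\pi_{[n]}(\omega)\le\pi_I(\omega)\qquad\text{whenever }U(\omega)\subset I.\tag{6}$$

Let $f_\omega=\phi_{t,v}-P_1\phi_{t,v}$, computed along $\omega$. This function takes values in $[-1,1]$, has mean zero under $P_1$, and is determined by $(X_i)_{i\in U(\omega)}$. Write $U$ and $f$ for the set and function belonging to the path actually taken. For fixed $I$, (6) yields

$$\mathbb E\Big[\mathbb I_{\{U\subset I\}}\prod_{i\notin I}(1+f(X_i))\Big]
\le\sum_{\omega:\,U(\omega)\subset I}\mathbb E\Big[\pi_I(\omega)\prod_{i\notin I}(1+f_\omega(X_i))\Big]=1.$$

The inequality uses the nonnegativity of the factors. The equality holds because, given $(X_i)_{i\in I}$, the factors are independent with mean one.

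Let $0<\theta\le1/2$. Multiply by $(1-\theta)^{|I|}\theta^{n-|I|}$ and sum over $I$ to obtain

$$\mathbb E\Big[(1-\theta)^{|U|}\prod_{i\notin U}\big(1+\theta f(X_i)\big)\Big]\le1.$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the logarithm of the bracketed quantity is at least

$$\theta\sum_{i\notin U}f(X_i)-\theta|U|-n\theta^2\ \ge\ \theta\Big(\sum_{i=1}^nf(X_i)-2m\Big)-n\theta^2.$$

For $\tau\le1$, Markov's inequality with $\theta=\tau/2$ gives

$$\mathbb P\Big(\sum_if(X_i)>2m+n\tau\Big)\le e^{-n\tau^2/4}.$$

For $\tau>1$ the event is empty. The lemma follows because $\frac1n\sum_if(X_i)=R_1(\phi_{t,v})-\widehat R_1(\phi_{t,v})$. □

## Appendix II: Proof of Theorem 1

If $\eta\ge1$, then $\widehat g=0$ and the right-hand side of (3) exceeds one. Assume therefore that $\eta<1$. There are $Km(r+1)$ threshold tests in all, and $Km(r+1)e^{-L}=\delta/4$.

*False alarm probability.* The reference points of a step are independent of its threshold tests. By Hoeffding's inequality, each such test violates

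$$R_0(\phi)\le\widehat R_0(\phi)+\alpha\eta$$

with probability at most $e^{-2N\alpha^2\eta^2}\le e^{-L}$. With probability at least $1-\delta/4$ no test violates it. The inequality then extends to convex combinations within each step, and (2) gives $R_0(\widehat g)\le\alpha$. No property of $C$ has been used.

*Generalization.* Apply Lemma 3 with $\tau=2\sqrt{L/n}$ to each threshold test of each run. By the union bound and linearity, with probability at least $1-\delta/4$,

$$R_1(\widehat g)\le\widehat R_1(\widehat g)+\frac{2m}n+2\sqrt{\frac Ln}.\tag{7}$$

Now fix $h\in\mathcal H$. By Hoeffding's inequality, with probability at least $1-e^{-L}\ge1-\delta/4$,

$$\widehat R_1(h)\le R_1(h)+\eta.\tag{8}$$

*Existence of a good step.* Let $J=\{i:h(X_i)=1\}$. Call a run *good* if $Q_t(J)\le\mu$ for some $t$.

*Lemma 4:* For every fixed training sample, a run is good with probability at least $p/8$.

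*Proof:* By Lemma 2 and soundness,

$$\frac{3p}4\le\mathbb E\,a(Z)\le\mathbb P(|Z|_h\le k)+\frac p2.$$

Let $\xi_t$ indicate that step $t$ selects a training example with index in $J$. Since $\sum_t\xi_t\le|Z|_h$, we have $\mathbb P(\sum_t\xi_t\le k)\ge p/4$.

Given everything that precedes the selection at step $t$, the variable $\xi_t$ is Bernoulli with mean $Q_t(J)$. For $s\in[0,1]$, the conditional mean of $e^{-s\xi_t}$ is thus at most $\exp\{-(s-s^2/2)Q_t(J)\}$. It follows that

$$\mathbb E\exp\Big\{\Big(s-\frac{s^2}2\Big)\sum_tQ_t(J)-s\sum_t\xi_t\Big\}\le1.$$

Take $s=1-k/(m\mu)$. If the run is not good and $\sum_t\xi_t\le k$, the exponent is at least

$$\frac{(m\mu-k)^2}{2m\mu}=\frac{(\sqrt{2k\ell}+2\ell)^2}{2(k+\sqrt{2k\ell}+2\ell)}\ge\ell.$$

This event therefore has probability at most $e^{-\ell}=p/8$. Subtracting from $p/4$ proves the lemma. □

The runs are independent given the training sample. Hence some run is good with probability at least $1-(1-p/8)^K\ge1-\delta/4$.

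*Miss probability.* At a step with $Q_t(J)\le\mu$, Lemma 1c) provides a test $g$ with

$$\widehat R_0(g)\le\mu,\qquad\widehat R_1(g)\le\widehat R_1(h)+\frac1n.$$

Put $\rho=\min\{1,\alpha/\mu\}$. The test $\rho(1-\eta)g$ is feasible in (2), so

$$\widehat R_1(\widehat g)\le\widehat R_1(h)+\frac1n+(1-\rho)+\eta.$$

Combine this with (7) and (8), and note that $2\eta+2\sqrt{L/n}\le4\sqrt{L/n}$. With probability at least $1-\delta$, we obtain both $R_0(\widehat g)\le\alpha$ and (3) with $R_1(h)$ in place of the infimum.

Finally, take a sequence in $\mathcal H$ along which $R_1(h)$ decreases to its infimum. The events just described form a decreasing sequence, so their intersection also has probability at least $1-\delta$. □

## Appendix III: Proof of Theorem 4

Set $N=n$, $r=\lceil8m^2p^{-2}\log(2n)\rceil$, and $K=\lceil144n/(p\epsilon)^2\rceil$. Since $m\le n$ and $1/\epsilon\le n$, these are $(n/p)^{O(1)}$.

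Treat the input $X_1,\dots,X_n$ as a training sample. Perform $K$ runs, and submit the sequence produced by each to $C$ with fresh coins. Reject if no run is accepted. Otherwise, let $c_i$ be the average, over accepted runs, of the fraction of steps that select training index $i$. Accept if and only if

$$\sum_{i=1}^n\Big(\frac1n-c_i\Big)_+\le\epsilon.\tag{9}$$

*Soundness.* Fix $h\in\mathcal H$. Every accepted run has $|Z|_h\le k$, because $C$ is errorless. Hence $\sum_ic_ih(X_i)\le k/m$. Together with (9), this gives $\frac1n\sum_ih(X_i)\le k/m+\epsilon$.

*Completeness.* Let the input be i.i.d. from $P_0$. Apply Lemma 3 with $P_1=P_0$ and $\tau=\epsilon/16$, and apply Hoeffding's inequality to the reference points with the same deviation. Since $2m/n\le\epsilon/8$, all threshold tests of all runs satisfy

$$\frac1n\sum_i\phi(X_i)\le\widehat R_0(\phi)+\frac\epsilon4$$

except on an event of probability at most $2Km(r+1)e^{-\epsilon^2n/1024}$. Off that event, Lemma 1c) and $1/n\le\epsilon/16$ show that every step of every run satisfies

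$$Q_t(J)\ge\frac{|J|-1}n-\frac\epsilon4\ge\frac{|J|}n-\frac\epsilon3\qquad\text{for all }J\subset[n].\tag{10}$$

Next condition on the input alone, so that the runs are independent. By Lemma 2, each is accepted with probability at least $3p/4$. Call a run *$J$-bad* if it selects from $J$ fewer than $\sum_tQ_t(J)-m\epsilon/3$ times. By the Azuma–Hoeffding inequality and the assumption on $m$, this has probability at most $e^{-2m\epsilon^2/9}\le p\epsilon/12$.

Apply Hoeffding's inequality across runs, with deviation $p\epsilon/12$, and take a union bound over $J$. Except with probability $(2^n+1)e^{-2n}\le e^{-0.9n}$, at least $Kp/2$ runs are accepted, and for every $J$ at most $Kp\epsilon/6$ runs are $J$-bad. In that case, for every $J$, at most a fraction $\epsilon/3$ of the accepted runs are $J$-bad.

When this event and (10) both hold, every $J$ satisfies

$$\sum_{i\in J}c_i\ge\Big(1-\frac\epsilon3\Big)\Big(\frac{|J|}n-\frac{2\epsilon}3\Big)_+\ge\frac{|J|}n-\epsilon.$$

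Taking $J=\{i:c_i<1/n\}$ gives (9). The total probability of rejection is at most $3Km(r+1)e^{-\epsilon^2n/1024}$. □

## References

[1] A. Cannon, J. Howse, D. Hush, and C. Scovel, "Learning with the Neyman–Pearson and min-max criteria," Los Alamos National Laboratory, Tech. Rep. LA-UR-02-2951, 2002.

[2] C. Scott and R. Nowak, "A Neyman–Pearson approach to statistical learning," *IEEE Trans. Inf. Theory*, vol. 51, no. 11, pp. 3806–3819, 2005.

[3] M. M. Kalan and S. Kpotufe, "Distribution-free rates in Neyman–Pearson classification," arXiv:2402.09560, 2024.

[4] P. Rigollet and X. Tong, "Neyman–Pearson classification, convexity and stochastic constraints," *J. Mach. Learn. Res.*, vol. 12, pp. 2831–2855, 2011.

[5] A. T. Kalai, V. Kanade, and Y. Mansour, "Reliable agnostic learning," *J. Comput. Syst. Sci.*, vol. 78, no. 5, pp. 1481–1495, 2012.

[6] A. Daniely, N. Linial, and S. Shalev-Shwartz, "From average case complexity to improper learning complexity," in *Proc. ACM Symp. Theory of Computing*, 2014.

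[7] S. Vadhan, "On learning vs. refutation," in *Proc. Conf. Learning Theory*, 2017.

[8] P. K. Kothari and R. Livni, "Agnostic learning by refuting," in *Proc. Innovations in Theoretical Computer Science*, 2018; arXiv:1709.03871.

[9] R. Rubinfeld and A. Vasilyan, "Testing distributional assumptions of learning algorithms," in *Proc. ACM Symp. Theory of Computing*, 2023.

[10] A. R. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan, "The power of iterative filtering for supervised learning with (heavy) contamination," arXiv:2505.20177, 2025.

[11] A. R. Klivans, S. Patel, K. Stavropoulos, and A. Vasilyan, "Equivalence of coarse and fine-grained models for learning with distribution shift," arXiv:2605.07005, 2026.

[12] O. Etesami, S. Mahloujifar, and M. Mahmoody, "Computational concentration of measure: Optimal bounds, reductions, and more," in *Proc. ACM–SIAM Symp. Discrete Algorithms*, 2020.

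[13] T. Robertson, F. T. Wright, and R. L. Dykstra, *Order Restricted Statistical Inference*. New York: Wiley, 1988.

[14] T. Fawcett and A. Niculescu-Mizil, "PAV and the ROC convex hull," *Mach. Learn.*, vol. 68, pp. 97–106, 2007.

[15] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. Conf. Learning Theory*, 2020.

[16] S. R. Allen, R. O'Donnell, and D. Witmer, "How to refute a random CSP," in *Proc. IEEE Symp. Foundations of Computer Science*, 2015.

[17] U. Feige, "Relations between average case complexity and approximation complexity," in *Proc. ACM Symp. Theory of Computing*, 2002.

[18] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," in *Proc. ACM Symp. Theory of Computing*, 2024.
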